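# A NONTANGENTIAL MAXIMUM PRINCIPLE FOR OPTIMAL CONTROL PROBLEMS WITH STATE AND MIXED CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonsmooth maximum principles for state constrained problems use the data at states that the constraint forbids, both in their hypotheses and in their conclusions. We show that these states can be ignored, and so can the states that approach the optimal one tangentially to the constraint. Provided the hybrid subdifferential of the state constraint does not contain zero, the Euler adjoint inclusion holds with normals collected only by nontangential approach from the interior. The Weierstrass condition, the limiting transversality condition and the measure multiplier keep their usual form. Apart from measurability and closedness, the dynamics, running cost and mixed constraint need only satisfy a one-sided Lipschitz condition, for displacements into the feasible set. This allows the mixed constraint to lose regularity on the boundary. Examples show that the result can be strictly stronger than the usual principle for every Lipschitz extension of the data, that an open set of inward directions cannot in general be discarded, and that Hölder continuity cannot replace the one-sided condition.

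**Mathematics Subject Classification.** 49K15, 49K21, 49J52, 34A60.

*Keywords and phrases.* Maximum principle, state and mixed constraints, nontangential limits.

## 1. INTRODUCTION

State constraints have been part of optimal control since the book of Pontryagin and his collaborators [21]. The maximum principle for nonsmooth data goes back to Clarke (see [7]), and Vinter and Pappas [29] extended it to state constraints by penalization. Later refinements are described in [28].

De Pinho and Vinter [11] introduced an adjoint inclusion in which the subdifferential is taken in the state and the control together. Clarke and de Pinho [8] obtained such an inclusion, with the Weierstrass condition, for mixed constraints. Biswas and de Pinho [5] then added a pure state constraint $h(t,x)\le0$. The most general nonsmooth results we know for both kinds of constraints are those of Boccia, de Pinho and Vinter [6], which rest on [4]; see also [18] for differential inclusions. Weaker regularity requirements on mixed constraints are studied in [3, 12, 20].

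These results use the data on a full neighbourhood of the optimal trajectory, including infeasible states. This is particularly visible in [5]. There the penalized trajectories leave the feasible set, every state is required to admit a control (hypothesis [N]), and the mixed constraints must be regular on both sides of the boundary. A reservoir with level $x\ge0$ and outflow $0\le u\le\sqrt x$ is thereby excluded. The conclusions depend on infeasible states too, since a subdifferential at a boundary point collects gradients from every side. Yet the optimization problem does not change when the data are altered where $h>0$. So we ask: *which states does the maximum principle need to see?*

Theorem 4.1 shows that, at a time of contact with the constraint, it needs only the interior states that approach the optimal state nontangentially. We assume that zero is not a hybrid subgradient of $h$, without which the principle of [5] is vacuous. We also replace Lipschitz continuity by a one-sided condition: the available controls and velocities may not be lost, nor the running cost rise, faster than linearly when the state moves inwards. The endpoint set is any closed set, and no normality is assumed.

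The conclusion is sharper than that of [5] even under the hypotheses of [5]. For instance, for a harmonic Lipschitz drift and running cost on a planar Lipschitz domain, the adjoint inclusion becomes an equation at almost every time at which the state moves (Corollary 4.3). No choice of extension of the data achieves this with the usual subdifferentials (Example 4.4).

Several earlier ideas are close to ours. For fully convex problems, Rockafellar's duality theory [22] already dispenses with infeasible states. Our one-sided condition is a set-valued relative of his directionally Lipschitzian property [23], and our normal cone is a variant of the directional cones of [14, 15]. Topological proofs of the maximum principle can use generalized differentials smaller than Clarke's [27], but such principles may fail with the limiting normal cone in the transversality condition [26]. Here that cone is retained. Our proof combines penalization by the distance to the velocity set [7, 17], decoupling by infimal convolution in the spirit of [19], and the inward translation familiar from [25].

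One restriction should be noted. Our one-sided condition concerns all admissible controls, so we do not cover the hypotheses with a radius function of [4, 6, 8].

Section 2 states the problem and the assumptions, and Section 3 collects auxiliary results. The main theorem, its consequences and the examples are in Section 4. The theorem is proved in Section 5.

**Notation:** $B$ is the closed Euclidean unit ball, $d_Y$ is the distance to a set $Y$ (with $d_\emptyset=+\infty$), and $\operatorname{Gr}$ denotes a graph. We write $N^P$, $N^L$, $N^C$ for the proximal, limiting and Clarke normal cones, and $\partial^L$, $\partial^C$ for the limiting and Clarke subdifferentials; see [9, 24, 28]. On $W^{1,1}$ we use the norm $\|x\|=|x(t_0)|+\|\dot x\|_1$, which dominates $\|x\|_\infty$. The total variation of a measure is $\|\cdot\|_{TV}$. Integrals without limits are over $[t_0,t_1]$.

## 2. PROBLEM AND ASSUMPTIONS

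Problem $(P)$ is to minimize
$$l(x(t_0),x(t_1))+\int L(t,x(t),u(t))\,dt$$
subject to
$$\dot x(t)=f(t,x(t),u(t)),\qquad (x(t),u(t))\in S(t)\quad\text{a.e.},$$
$$h(t,x(t))\le0\quad\text{for all }t\in[t_0,t_1],\qquad (x(t_0),x(t_1))\in E.$$
Here $x(t)\in\mathbb R^n$ and $u(t)\in\mathbb R^m$. In [5] the set $S(t)$ is given by $b(t,x,u)=0$, $g(t,x,u)\le0$ and $u\in U$.

A process $(x,u)$, with $x\in W^{1,1}$ and $u$ measurable, is *admissible* if it satisfies the constraints and the positive part of its running cost is integrable. An admissible process $(x^*,u^*)$ of finite cost is a *local $W^{1,1}$-minimum* if, for some $\varepsilon>0$, no admissible process with $\|x-x^*\|\le\varepsilon$ has smaller cost. Put
$$X_r(t)=x^*(t)+rB,\qquad A(t)=\{x:h(t,x)\le0\},\qquad S(t,x)=\{u:(x,u)\in S(t)\}.$$
The data $f,L,S$ will enter only through
$$G(t,x)=\{(u,f(t,x,u),a):u\in S(t,x),\ a\ge L(t,x,u)\},\qquad x\in A(t)\cap X_\varepsilon(t).$$
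For other $x$ we set $G(t,x)=\emptyset$, and we write $G(t)$ for the graph of $G(t,\cdot)$. In particular, $f$ and $L$ need not be defined at infeasible states.

**[A1]** $E$ is closed, $l$ is locally Lipschitz, $f$, $L$ and $\operatorname{Gr}S$ are $\mathcal L\times\mathcal B$-measurable, and $G(t)$ is closed for almost every $t$.

**[A2]** On the tube $\operatorname{Gr}X_\varepsilon$, the function $h$ is upper semicontinuous, and it is Lipschitz in $x$ with a rank independent of $t$.

The hybrid subdifferential $\partial_x^>h(t,x^*(t))$ is
$$\Gamma(t)=\operatorname{co}\{\lim\gamma_i:\ \gamma_i\in\partial^C_xh(s_i,x_i),\ (s_i,x_i)\to(t,x^*(t)),\ h(s_i,x_i)>0\}.$$
It has compact graph, and it is empty when $h(t,x^*(t))<0$.

**[A3]** $0\notin\Gamma(t)$ for all $t$.

If $0\in\Gamma(\tau)$, the usual maximum principle is satisfied by a unit mass at $\tau$ with all other multipliers zero. Thus [A3] only excludes a case in which that principle says nothing.

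The *inward directions* at time $t$ form the open convex cone
$$K(t)=\{d:\langle\gamma,d\rangle<0\text{ for all }\gamma\in\Gamma(t)\}.$$
It is nonempty by [A3], and its graph is relatively open. Its polar cone is $K(t)^\circ=\{0\}\cup(0,\infty)\Gamma(t)$. When $\Gamma(t)$ is empty, $K(t)=\mathbb R^n$.

**Definition 2.1.** A multifunction $F(t,x)$ is *inward Lipschitz* if, for each $\tau\in[t_0,t_1]$ and $d\in K(\tau)$, there are $r>0$ and an integrable $k$ with the following property. For almost every $t$ with $|t-\tau|\le r$,
$$F(t,x)\subset F(t,x+sd')+k(t)sB\tag{2.1}$$
whenever $s\ge0$, $|d'-d|\le r$, and both $x$ and $x+sd'$ lie in $A(t)\cap X_r(t)$.

**[A4]** $G$ is inward Lipschitz.

Away from contact times this is ordinary Lipschitz continuity. Near contact times the reverse inclusion in (2.1) is not required. Sufficient conditions for [A4] are given in Proposition 3.3.

**Definition 2.2.** Fix $t$. A sequence $x_i\to x^*(t)$ is *nontangential* if, for some $c>0$,
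$$\langle\gamma,x_i-x^*(t)\rangle<-c\,|x_i-x^*(t)|\qquad\text{for all }i\text{ and all }\gamma\in\Gamma(t).\tag{2.2}$$
For a set $Y$ of pairs $(x,z)$, the *nontangential normal cone* $N^\angle_Y(x^*(t),z)$ is the closure of the set of all limits of vectors $\xi_i\in N^L_Y(x_i,z_i)$, where $(x_i,z_i)\in Y$, $z_i\to z$, and $x_i\to x^*(t)$ nontangentially. The set $\partial^\angle\phi(x^*(t),z)$ is defined in the same way, with $\xi_i\in\partial^L\phi(x_i,z_i)$.

Condition (2.2) is open, so proximal normals generate the same cone. When $\Gamma(t)$ is empty, (2.2) is void and we recover $N^L$ and $\partial^L$.

## 3. AUXILIARY RESULTS

Assume [A2] and [A3] throughout this section. We exhaust $K(t)$ by the closed convex cones
$$C_j(t)=\{d:\ \langle\gamma,d\rangle\le-|d|/j\ \text{ whenever }\gamma\in\Gamma(s)\text{ and }|s-t|<1/j\},\qquad j=1,2,\dots$$
They increase with $j$. Each $C_j$ has closed graph, and $C_j(t)\setminus\{0\}\subset K(t)$.

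**Lemma 3.1.**

(a) *Every compact subset of $\operatorname{Gr}K$ lies in $\operatorname{Gr}C_j$ for large $j$.*

(b) *There is a $C^1$ function $\eta$ with $\eta(t)+B\subset K(t)$ for all $t$.*

(c) *For each $j$ there is $r_j\in(0,\varepsilon/2]$ such that $x+d\in A(t)$ for all $t$, all $x\in A(t)\cap X_{r_j}(t)$ and all $d\in C_j(t)\cap r_jB$.*

(d) *Let $F$ be inward Lipschitz and empty for $x\notin A(t)$. After reducing $r_j$, there is an integrable $k_j$ such that, for almost every $t$ and all $x\in X_{r_j}(t)$,*
$$F(t,x)\subset F(t,x+d)+k_j(t)|d|B\qquad\text{for }d\in C_j(t)\cap r_jB,\tag{3.1}$$
$$\langle w,d\rangle\le k_j(t)|q||d|\qquad\text{for }d\in C_j(t),\ (w,q)\in N^P_{\operatorname{Gr}F(t,\cdot)}(x,v).\tag{3.2}$$

*Proof.* (a) Otherwise the compact set contains points $(\tau_j,d_j)$ with $\langle\gamma_j,d_j\rangle>-|d_j|/j$, where $\gamma_j\in\Gamma(s_j)$ and $|s_j-\tau_j|<1/j$. In the limit we get $d\in K(\tau)$ and $\gamma\in\Gamma(\tau)$ with $\langle\gamma,d\rangle\ge0$, which is impossible.

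(b) A partition of unity gives a smooth selection $\eta$ of $K$. The function $\langle\gamma,\eta(t)\rangle$ is negative and bounded away from zero on the compact set $\operatorname{Gr}\Gamma$. So a large multiple of $\eta$ will do.

(c) Otherwise there are $s_i\to\tau$, $x_i\to x^*(\tau)$ and $d_i\in C_j(s_i)$, $d_i\to0$, with $h(s_i,x_i)\le0<h(s_i,x_i+d_i)$. Apply Lebourg's mean value theorem to the part of $[x_i,x_i+d_i]$ that follows the last zero of $h(s_i,\cdot)$. It gives a point where $h>0$ and a subgradient $\gamma_i$ there with $\langle\gamma_i,d_i\rangle>0$. In the limit we get $\gamma\in\Gamma(\tau)$ and a unit vector $d\in C_j(\tau)$ with $\langle\gamma,d\rangle\ge0$. This contradicts the definition of $C_j$.

(d) The set $\{(t,d)\in\operatorname{Gr}C_j:|d|=1\}$ is a compact subset of $\operatorname{Gr}K$. Covering it by finitely many of the neighbourhoods in Definition 2.1 and using (c) gives (3.1). For small $s>0$, (3.1) provides $v_s\in F(t,x+sd)$ with $|v_s-v|\le k_j(t)s|d|$. Then $s\langle w,d\rangle+\langle q,v_s-v\rangle\le O(s^2)$, which gives (3.2). $\square$

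We take the $r_j$ nonincreasing. Apply (a) and (c) to the unit vectors $d$ with $\langle\gamma,d\rangle\le-c/2$ on $\Gamma(t)$. This shows that a sequence satisfying (2.2) eventually lies in the interior of $A(t)$, at a distance from the boundary of at least a fixed multiple of $|x_i-x^*(t)|$. Thus the objects of Definition 2.2 involve interior states only.

We shall use two known facts on sequences in $L^1([t_0,t_1];\mathbb R^n)$. The first is the subsequence splitting lemma combined with the Dunford–Pettis theorem [1, Sect. 5.2]. The second is due to Artstein [2].

**Lemma 3.2.**

(a) *A bounded sequence has a subsequence $w_j$ for which there are pairwise disjoint measurable sets $I_j$ such that $w_j(1-\mathbf 1_{I_j})$ converges weakly.*

(b) *If $w_j\to w$ weakly, then for almost every $t$ the vector $w(t)$ lies in the convex hull of the cluster points of the sequence $w_j(t)$.*

Next we give conditions under which [A4] holds.

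**Proposition 3.3.** *Let $S(t)\cap(X_\varepsilon(t)\times\mathbb R^m)$ be closed. Suppose there are integrable $k_x,k_u$ such that, for $\phi=f$ and $\phi=L$,*
$$|\phi(t,x,u)-\phi(t,x',u')|\le k_x(t)|x-x'|+k_u(t)|u-u'|$$
*for all $(x,u),(x',u')\in S(t)$ with $x,x'\in A(t)\cap X_\varepsilon(t)$. Then each of the following implies* [A4].

(a) *There is a measurable $k_S\ge0$, with $k_S(1+k_u)$ integrable, such that $|\alpha|\le k_S(t)|\beta|$ whenever $(\alpha,\beta)\in N^P_{S(t)}(x,u)$ and $|x-x^*(t)|<\varepsilon$.*

(b) *Whenever $(\alpha_i,\beta_i)\in N^P_{S(s_i)}(x_i,u_i)$ and $(s_i,x_i,\alpha_i,\beta_i)\to(\tau,x^*(\tau),\alpha,0)$, we have $\alpha\in K(\tau)^\circ$.*

(c) *$S(t)$ is a convex subset of $\mathbb R^n\times U$, with $U$ bounded, and $S(t,x)\neq\emptyset$ for $x\in A(t)\cap X_\varepsilon(t)$.*

*Proof.* Fix $\tau$ and $d\in K(\tau)$. It suffices to prove (2.1) for $S(t,x)$, with a $k$ such that $k(1+k_u)$ is integrable.

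In cases (a) and (b) there are $r>0$ and such a $k$ for which
$$\langle\alpha,d'\rangle\le k(t)|\beta|\tag{3.3}$$
whenever $(\alpha,\beta)\in N^P_{S(t)}(x,u)$, $|t-\tau|\le r$, $|x-x^*(t)|<2r$ and $|d'-d|\le r$. This is clear in case (a). In case (b) a constant $k$ works. Otherwise we could find normals with $|\alpha_i|=1$ and $\langle\alpha_i,d_i\rangle>i|\beta_i|$, where $(s_i,x_i,d_i)\to(\tau,x^*(\tau),d)$. In the limit we would get a unit vector $\alpha\in K(\tau)^\circ$ with $\langle\alpha,d\rangle\ge0$, which is impossible since $K(\tau)$ is open.

For fixed $t$, (3.3) is the proximal criterion for local weak invariance of $S(t)$ under the constant inclusion $\frac{d}{ds}(x,u)\in\{d'\}\times k(t)B$; see [9, Sect. 4.2]. So from each point of $S(t)$ over $X_r(t)$ there starts a solution that remains in $S(t)$ as long as its first component remains in $X_r(t)$. This is (2.1).

In case (c), Lemma 3.1(a),(c) give $r,s_0>0$ such that $x+s_0d'\in A(t)\cap X_\varepsilon(t)$ whenever $|t-\tau|\le r$, $|d'-d|\le r$ and $x\in A(t)\cap X_r(t)$. Take $\bar u\in S(t,x+s_0d')$. For $u\in S(t,x)$ and $s\le s_0$, convexity gives $u+(s/s_0)(\bar u-u)\in S(t,x+sd')$. Hence (2.1) holds with $k=\operatorname{diam}U/s_0$, the case $s>s_0$ being immediate. $\square$

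Condition (a) is the bounded slope condition. The hypotheses of [5, Thm. 4.1] imply it, with $k_S=M(k_x^b+k_x^g)$ in the notation used there (see [8]).

Condition (b) allows the mixed constraint to degenerate on the boundary, as long as it then acts in an outward normal direction. It holds for $|u|^2+h(x)\le0$ when $h$ is $C^1$ with nonzero gradient on $\{h=0\}$. Condition (c) contains no constraint qualification and covers the reservoir of the introduction. In these two examples $S(t,\cdot)$ has no Lipschitz extension across the boundary.

## 4. A NONTANGENTIAL MAXIMUM PRINCIPLE FOR (P)

Write $z^*(t)=\big(x^*(t),u^*(t),\dot x^*(t),L(t,x^*(t),u^*(t))\big)\in G(t)$.

**Theorem 4.1.** *Let $(x^*,u^*)$ be a local $W^{1,1}$-minimum for $(P)$, and assume* [A1]–[A4]. *Then there are $p\in W^{1,1}$, $\lambda_0\ge0$, a finite nonnegative Borel measure $\mu$ and a bounded Borel function $\gamma$ such that, with*
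$$q(t)=p(t)+\int_{[t_0,t)}\gamma\,d\mu\quad(t<t_1),\qquad q(t_1)=p(t_1)+\int_{[t_0,t_1]}\gamma\,d\mu,$$
*the following hold:*

(i) $\|\mu\|_{TV}+\|p\|_\infty+\lambda_0>0$;

(ii) $\dot p(t)\in\operatorname{co}\{w:\ (w,0,q(t),-\lambda_0)\in N^\angle_{G(t)}(z^*(t))\}$ *a.e.*;

(iii) *for almost every $t$, $u^*(t)$ maximizes $\langle q(t),f(t,x^*(t),u)\rangle-\lambda_0L(t,x^*(t),u)$ over all $u\in S(t,x^*(t))$*;

(iv) $(p(t_0),-q(t_1))\in\lambda_0\partial^Ll(x^*(t_0),x^*(t_1))+N^L_E(x^*(t_0),x^*(t_1))$;

(v) $\gamma(t)\in\partial_x^>h(t,x^*(t))$ *$\mu$-a.e.*;

(vi) $\operatorname{supp}\mu\subset\{t:h(t,x^*(t))=0\}$.

Under [A4] the slopes of the data may be unbounded near the boundary. They produce no new term in the conditions, since whatever they concentrate is absorbed by $\gamma\,d\mu$. Part of the assertion (ii) is that the set on its right is nonempty almost everywhere.

**Corollary 4.2.** *Suppose in addition that, for almost every $t$, $f(t,\cdot,\cdot)$ and $L(t,\cdot,\cdot)$ are Lipschitz on a neighbourhood of $(x^*(t),u^*(t))$ relative to $A(t)\times\mathbb R^m$. Then* (ii) *implies*
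$$\dot p(t)\in\operatorname{co}\big\{w:\ (w,0)\in\partial^\angle_{x,u}\big(\lambda_0L-\langle q(t),f\rangle\big)+N^\angle_{S(t)}\big\}\quad\text{a.e.},\tag{4.1}$$
*where both sets are evaluated at $(x^*(t),u^*(t))$.*

*Proof.* Let $(w,\omega,q',-\lambda')$ be a proximal normal to $G(t)$ at a point $(x,u,v,a)$ near $z^*(t)$, with $x$ interior to $A(t)$. Test it against the points of $G(t)$ over nearby $(\tilde x,\tilde u)\in S(t)$ whose last coordinate is $a+L(t,\tilde x,\tilde u)-L(t,x,u)$. This shows that $(w,\omega)$ is a proximal subgradient of the sum of $\lambda'L-\langle q',f\rangle$ and the indicator function of $S(t)$. By the sum rule,
$$(w,\omega)\in\partial^L\big(\lambda_0L-\langle q(t),f\rangle\big)(x,u)+N^L_{S(t)}(x,u)+c\big(|q'-q(t)|+|\lambda'-\lambda_0|\big)B,$$
where $c$ depends only on $t$. The first set on the right is uniformly bounded. We may therefore pass to nontangential limits, and then to the closure, in each term. $\square$

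For any Lipschitz extension of $f$ and $L$ we have $\partial^\angle\subset\partial^L\subset\partial^C$, and also $N^\angle\subset N^L\subset N^C$. So (4.1) implies
$$(-\dot p(t),0)\in\partial^C_{x,u}\big(\langle q(t),f\rangle-\lambda_0L\big)-N^C_{S(t)},$$
which is the Euler inclusion of [5]. With Proposition 3.3(a), this recovers conclusions (i)–(vi) of Theorems 4.1 and 4.2 of that paper.

Nontangential limits often exist where unrestricted limits do not. The next result exploits this.

**Corollary 4.3.** *Let $A\subset\mathbb R^2$ be the closure of a bounded Lipschitz domain. Let $h=d_A$, $S(t)=\mathbb R^2\times U$ with $U$ closed, and*
$$f(t,x,u)=V(x)+u,\qquad L(t,x,u)=\varphi(x),$$
*where $V$ and $\varphi$ are Lipschitz on $A$ and harmonic in its interior. Let $E$ be closed and $l$ locally Lipschitz. Then* [A1]–[A4] *hold along every admissible process, and* (ii) *implies*
$$-\dot p(t)=DV(x^*(t))^Tq(t)-\lambda_0\nabla\varphi(x^*(t))\tag{4.2}$$
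*for almost every $t$ such that $\dot x^*(t)\ne0$. On $\partial A$ the derivatives are understood as nontangential boundary values.*

*Proof.* [A1] and [A2] are clear. The uniform interior cone property gives [A3], and Proposition 3.3(a) gives [A4].

A bounded harmonic function on a planar Lipschitz domain has nontangential limits outside a boundary set of length zero [10, 16]. Let $Y$ be such a set for all entries of $DV$ and $\nabla\varphi$. If $x^*(t)\notin Y$, the remark after Lemma 3.1 shows that the subdifferential in (4.1) is a singleton. Normals to $S(t)$ have zero $x$-component, so (4.2) follows. Finally, $\dot x^*=0$ almost everywhere on $\{t:x^*(t)\in Y\}$, because each coordinate of $x^*$ maps this set to a null set. $\square$

**Example 4.4 (No extension gives the same information).** Identify $\mathbb R^2$ with $\mathbb C$ and let $A$ be the closed unit disc. Let $\Theta$ be a Blaschke product whose zeros accumulate at every point of the unit circle. In Corollary 4.3 take $V=0$, $U=B$, $l=0$, free endpoints, and
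$$\varphi(x)=\operatorname{Re}\int_0^x\Theta(z)\,dz,\qquad\text{so that}\quad\nabla\varphi=\overline\Theta.$$
Every Lipschitz extension of $\varphi$ has $0\in\partial^L\varphi$ at every point of the circle. Hence, whatever the extension, every admissible process on the circle satisfies the usual conditions, with $\lambda_0=1$, $p=0$ and $\mu=0$. This remains true for (4.1) with $\partial^L$ and $N^L$ in place of $\partial^\angle$ and $N^\angle$.

In contrast, no process on the circle with $0<|\dot x^*|<1$ a.e. satisfies (i)–(vi). Indeed, (iii) gives $q=0$ a.e., and (iv) gives $p(t_0)=q(t_1)=0$. By (4.2) and (v),
$$\lambda_0\overline{\Theta(x^*(t))}\,dt+x^*(t)\,d\mu=0.$$
If $\lambda_0=0$, then (i) fails. If $\lambda_0>0$, recall that $|\Theta|=1$ almost everywhere on the circle, and that $x^*$ spends zero time in any set of length zero. We obtain $1+x^*(t)\Theta(x^*(t))=0$ for almost every $t$. But $1+z\Theta(z)$ is a nonzero bounded holomorphic function, so its boundary values vanish only on a set of length zero [13, Chap. II]. This is a contradiction.

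**Example 4.5 (No open set of inward directions can be discarded).** Let $n=2$, $[t_0,t_1]=[0,1]$, $h=-x_2$, $f=0$ and $l=0$, with free endpoints and no control. Fix an inward direction $d=(c,1)$ and $\theta>0$, and put
$$L(x)=\max\{0,\ |x_1-cx_2|-\theta x_2\}.$$
Then $x^*=0$ is optimal. Suppose the limits in Definition 2.2 were taken only outside the sector $|x_1-cx_2|\le\theta x_2$, which is arbitrarily narrow. There $\langle\nabla L,d\rangle=-\theta$, so (ii), (iv) and (v) would give
$$0=\langle q(1)-p(0),d\rangle=-\theta\lambda_0-\|\mu\|_{TV}.$$
Then $\lambda_0$, $\mu$ and $p$ would all vanish.

**Example 4.6 (Hölder continuity cannot replace [A4]).** Let $0<\alpha<1$ and $b=1/(1-\alpha)$. Minimize $\int_0^1x^\alpha\,dt$ subject to $\dot x=bt^{b-1}$ and $-x\le0$, with free endpoints. The minimizer is $x^*(t)=t^b$, and [A1]–[A3] hold. Here (ii) reads $\dot p=\lambda_0\alpha/t$, which forces $\lambda_0=0$. Then (iv) gives $p=0$ and $\mu=0$, so the conclusion of the theorem fails. The integrand $-x^\alpha$ has the same modulus of continuity and does satisfy [A4].

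## 5. PROOF OF THEOREM 4.1

We first treat a differential inclusion. Approximate multipliers are constructed for arcs confined to the cones $x^*(t)+C_j(t)$, and the cones are then widened. At the end we return to $(P)$ by adding state variables.

Consider the problem $(Q)$ of minimizing $l(x(t_0),x(t_1))$ subject to $\dot x\in F(t,x)$ a.e. and to the state and endpoint constraints of $(P)$. Write $F(t)$ for the graph of $F(t,\cdot)$.

**Proposition 5.1.** *Let $x^*$ be a local $W^{1,1}$-minimum for $(Q)$, with $E$ closed and $l$ locally Lipschitz, and assume* [A2] *and* [A3]. *Suppose that $F$ is inward Lipschitz, is empty for $x\notin A(t)$ and has $\mathcal L\times\mathcal B$-measurable graph, and that $F(t)$ is closed for almost every $t$. Then there are $p,\lambda_0,\mu,\gamma$ satisfying* (i) *and* (iv)–(vi), *and, for almost every $t$,*
$$\dot p(t)\in\operatorname{co}\{w:(w,q(t))\in N^\angle_{F(t)}(x^*(t),\dot x^*(t))\},\tag{5.1}$$
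$$\langle q(t),v-\dot x^*(t)\rangle\le0\qquad\text{for all }v\in F(t,x^*(t)).\tag{5.2}$$

By translation we may assume that $x^*\equiv0$ and $l(0,0)=0$. Thus $0\in F(t,0)$ a.e. Take $\eta,r_j,k_j$ from Lemma 3.1, and fix $j_0$ with $\eta(t)+B\subset C_{j_0}(t)$ for all $t$. Put
$$\mathcal C_j=\{x\in W^{1,1}:x(t)\in C_j(t)\text{ for all }t\},\qquad\mathcal E=\{(x_0,x_1,a):(x_0,x_1)\in E,\ a\ge l(x_0,x_1)\}.$$
The set $\mathcal C_j$ is a closed convex cone, and $\mathcal E$ is closed and contains $0$. Let $\kappa=(\|\eta\|_\infty+1)k_{j_0}$. Applying (3.2) to all $d\in\eta(t)+B$ gives
$$|w|\le\kappa(t)-\langle w,\eta(t)\rangle\qquad\text{if }(w,q)\in N^P_{F(t)}(y,v),\ |y|\le r_{j_0},\ |q|\le1.\tag{5.3}$$

**Lemma 5.2.** *There is a constant $c_0$ with the following property. For every $j\ge j_0$ and $0<\vartheta<\min\{1,r_j/4\}$ there are measurable functions $y,v,z,w,\hat q$, an $\mathbb R^n$-valued measure $\nu$, a point $e\in\mathcal E$ and a vector $(\pi^0,\pi^1,-\lambda)\in N^P_{\mathcal E}(e)$ such that:*

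(a) *$y(t)\in C_j(t)\cap K(t)$ and $(w(t),\hat q(t))\in N^P_{F(t)}(y(t),v(t))$ a.e., and $\|y\|_\infty+\|v\|_1+\|z\|_1+|e|\le c_0\vartheta$;*

(b) *$\frac12\le\max\{|(\pi^0,\pi^1,\lambda)|,\|\hat q\|_\infty\}\le1$;*

(c) *$\int\langle\zeta,d\nu\rangle\le0$ for all $\zeta\in\mathcal C_j$, $\ \|\nu\|_{TV}\le-\int\langle\eta,d\nu\rangle$, and $\|w\|_1+\|\nu\|_{TV}\le c_0$;*

(d) *with $\varsigma=w\,dt+\nu$,*
$$|\hat q(t)-\pi^0-\varsigma([t_0,t))|\le4\vartheta\quad\text{a.e.},\qquad|\pi^0+\pi^1+\varsigma([t_0,t_1])|\le2\vartheta;$$

(e) *for almost every $t$ and all $v'\in F(t,0)$,*
$$\langle\hat q(t),v'-z(t)\rangle\le c_0\vartheta k_j(t)+4\vartheta|v'-z(t)|.$$

*Proof.* **Step 1: a first use of Ekeland's principle.** Put $\rho(t,x,z)=d_{F(t,x)}(z)$, $\omega(x)=(x(t_0),x(t_1),-\vartheta^2)$ and
$$\Phi(x)=d_{\mathcal E}(\omega(x))+\int\rho(t,x(t),\dot x(t))\,dt.$$
Since $F(t)$ is closed, Fatou's lemma shows that $\Phi$ is lower semicontinuous on the complete space $\{x\in\mathcal C_j:\|x\|\le r_j\}$. Arcs in this space satisfy the state constraint by Lemma 3.1(c). So a zero of $\Phi$ would be admissible with negative cost, and therefore $\Phi>0$ there.

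Since $\Phi(0)\le\vartheta^2$, Ekeland's principle gives $\bar x\in\mathcal C_j$ with $\|\bar x\|\le\vartheta$ and $M:=\Phi(\bar x)\in(0,\vartheta^2]$, such that
$$\Phi(x)+\vartheta\|x-\bar x\|\ge M\qquad\text{for }x\in\mathcal C_j,\ \|x\|\le r_j.\tag{5.4}$$

**Step 2: regularization from the inside.** Let $0<\delta\le\vartheta$ with $4\delta(\|\eta\|+1)\le r_j$. Define
$$\psi(\xi)=\sqrt{\delta^2+|\xi|^2}-\delta,\qquad\beta(\xi)=\frac{|\xi|^2}{\delta^2-|\xi|^2}\ \text{ if }|\xi|<\delta,\qquad\beta(\xi)=+\infty\ \text{ otherwise}.$$
We use $\psi$ in any dimension. It is smooth and $1$-Lipschitz, and $|\xi|-\delta\le\psi(\xi)\le|\xi|$. Set
$$\Lambda(t,x,z)=\inf\{\beta(x+\delta\eta(t)-y)+\psi(z-v):\ (y,v)\in F(t)\},$$
$$\Phi_\delta(x)=\min_{e\in\mathcal E}\psi(\omega(x)-e)+\int\Lambda(t,x(t),\dot x(t))\,dt.$$
The function under the infimum is lower semicontinuous, and it is level-bounded in $(y,v)$, locally uniformly in $(x,z)$. So $\Lambda$ is a nonnegative normal integrand, and where it is finite, minimizers exist and can be selected measurably [24, Chap. 14]. In particular $\Phi_\delta$ is lower semicontinuous.

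For $x\in C_j(t)$ with $|x|\le r_j/2$, and for $d\in C_j(t)\cap r_jB$, (3.1) gives
$$\Lambda(t,x,z)\le\rho(t,x+\delta\eta(t),z)\le\rho(t,0,z)+k_j(t)|x+\delta\eta(t)|,\tag{5.5}$$
$$\Lambda(t,x+d,z')\le\Lambda(t,x,z)+k_j(t)|d|+|z'-z|.\tag{5.6}$$
For (5.6), replace the minimizing $y$ by $y+d$, which leaves the term with $\beta$ unchanged.

Let $\mathcal B=\{x\in\mathcal C_j:\|x\|\le r_j/2\}$. For $x\in\mathcal B$, select minimizers $e$ and $(y(t),v(t))$ in the definition of $\Phi_\delta(x)$, and put
$$R(x)=|\omega(x)-e|+\|\dot x-v\|_1.$$
Since $|x+\delta\eta-y|<\delta$, we have
$$y-x\in\delta(\eta+B)\qquad\text{and}\qquad(x+2\delta\eta)-y\in\delta(\eta+B).\tag{5.7}$$
Thus both displacements are inward. There is a constant $c$, depending on $j$ but not on $x$ or $\delta$, such that
$$M\le R(x)+\vartheta\|x-\bar x\|+c\delta,\qquad R(x)\le\Phi_\delta(x)+c\delta,\qquad\Phi_\delta(x)\le\Phi(x)+c\delta.\tag{5.8}$$
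For the first inequality, apply (5.4) to $x+2\delta\eta$, and note that (3.1) and (5.7) give
$$\rho(t,x+2\delta\eta,\dot x+2\delta\dot\eta)\le|\dot x-v|+2\delta|\dot\eta|+\delta k_j(|\eta|+1).$$
The second follows from $|\xi|\le\psi(\xi)+\delta$. The third follows from the first inequality in (5.5) and from (3.1).

By (5.8), $\bar x$ minimizes $\Phi_\delta+\vartheta\|\cdot-\bar x\|$ over $\mathcal B$ to within $3c\delta$. Fix $\delta$ so small that also
$$3c\delta\le\vartheta^2,\qquad M-4c\delta>(1+t_1-t_0)\delta.$$
A second use of Ekeland's principle gives $x\in\mathcal B$ with $\vartheta\|x-\bar x\|\le3c\delta$ and $\Phi_\delta(x)\le M+c\delta$, which minimizes $\Phi_\delta+\vartheta\|\cdot-\bar x\|+\vartheta\|\cdot-x\|$ over $\mathcal B$. Since $\|x\|\le2\vartheta<r_j/2$,
$$\Phi_\delta(x+\zeta)\ge\Phi_\delta(x)-2\vartheta\|\zeta\|\qquad\text{for all sufficiently small }\zeta\in\mathcal C_j.\tag{5.9}$$
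Moreover, (5.8) gives
$$(1+t_1-t_0)\delta<R(x)\le2\vartheta^2.\tag{5.10}$$

With $e,y,v$ selected for this $x$, define
$$z=\dot x,\qquad w=\nabla\beta(x+\delta\eta-y),\qquad\hat q=\nabla\psi(z-v),\qquad(\pi^0,\pi^1,-\lambda)=\nabla\psi(\omega(x)-e).$$
The points $(y(t),v(t))$ and $e$ minimize functions that are smooth near them, over $F(t)$ and $\mathcal E$ respectively. This gives the two proximal normal inclusions. The rest of (a) follows from (5.7), (5.10) and $\|x\|\le2\vartheta$.

By (5.10), either $|\omega(x)-e|>\delta$, or $|z-v|>\delta$ on a set of positive measure. Since $|\nabla\psi(\xi)|\ge1/2$ for $|\xi|\ge\delta$, this proves (b).

**Step 3: the adjoint relation.** Let $\zeta\in\mathcal C_j$. By (5.6), the quotients
$$s^{-1}\big[\Lambda(t,x+s\zeta,z+s\dot\zeta)-\Lambda(t,x,z)\big]$$
are bounded above by $k_j|\zeta|+|\dot\zeta|$ for small $s>0$. Keeping $(y,v)$ fixed shows that their upper limit as $s\downarrow0$ is at most $\langle w,\zeta\rangle+\langle\hat q,\dot\zeta\rangle$. By (3.2), this function has the same integrable upper bound. Fatou's lemma and (5.9) give
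$$T_0\zeta:=\langle\pi^0,\zeta(t_0)\rangle+\langle\pi^1,\zeta(t_1)\rangle+\int\big(\langle w,\zeta\rangle+\langle\hat q,\dot\zeta\rangle\big)dt\ge-2\vartheta\|\zeta\|.$$
Taking $\zeta=\eta$ and using (5.3), we see that $w$ is integrable. So $T_0$ is a linear functional on all of $W^{1,1}$.

By the Hahn–Banach sandwich theorem there is a linear functional $T_1$ of norm at most $2\vartheta$ such that $T=T_0+T_1$ is nonnegative on $\mathcal C_j$. Write
$$T_1\zeta=\langle a_0,\zeta(t_0)\rangle+\int\langle a_1,\dot\zeta\rangle\,dt,\qquad|a_0|\le2\vartheta,\quad\|a_1\|_\infty\le2\vartheta.$$
If $\|\zeta\|_\infty\le1$, then $\eta\pm\zeta\in\mathcal C_j$, so $|T\zeta|\le T\eta$. Hence $T\zeta=-\int\langle\zeta,d\nu\rangle$ for a measure $\nu$ with $\|\nu\|_{TV}\le T\eta$. By (5.3) and (b),
$$T\eta\le5\|\eta\|+\|\kappa\|_1-\|w\|_1.$$
This proves (c), with a constant independent of $j$.

Now substitute $\zeta(t)=\zeta(t_0)+\int_{t_0}^t\dot\zeta$ in the identity $T\zeta+\int\langle\zeta,d\nu\rangle=0$. Since $\zeta(t_0)$ and $\dot\zeta$ are arbitrary,
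$$\pi^0+a_0+\pi^1+\varsigma([t_0,t_1])=0,\qquad\hat q(t)+a_1(t)=\pi^0+a_0+\varsigma([t_0,t))\quad\text{a.e.}$$
This gives (d).

**Step 4: the Weierstrass inequality.** Let $\xi\in L^\infty$ and let $s\in(0,1)$ be small. Choose measurable functions $\chi_i$ with values in $\{0,1\}$ that converge weakly$^*$ to the constant $s$. Then $g_i(t)=\int_{t_0}^t(\chi_i-s)\xi$ tends to zero uniformly. The arcs $\zeta_i=g_i+\|g_i\|_\infty\eta$ belong to $\mathcal C_j$, and $\limsup\|\zeta_i\|\le2s\|\xi\|_1$.

Abbreviate $\Lambda(t,x(t),\cdot)$ to $\Lambda(\cdot)$. Inserting $\zeta_i$ in (5.9), using (5.6) and letting $i\to\infty$, we get
$$\int\big[s\Lambda(z+(1-s)\xi)+(1-s)\Lambda(z-s\xi)-\Lambda(z)\big]dt\ge-4\vartheta s\|\xi\|_1.$$
Keeping $(y,v)$ fixed gives $\Lambda(z-s\xi)\le\Lambda(z)-s\langle\hat q,\xi\rangle+s^2|\xi|^2/(2\delta)$. Divide by $s$ and let $s\downarrow0$:
$$\int\big[\Lambda(z+\xi)-\Lambda(z)-\langle\hat q,\xi\rangle+4\vartheta|\xi|\big]dt\ge0.$$
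Take for $\xi$ a rational vector on an arbitrary measurable set and zero elsewhere. By continuity in $\xi$, the bracket is then nonnegative for almost every $t$ and all $\xi\in\mathbb R^n$. Choosing $\xi=v'-z(t)$ and using $\Lambda\ge0$ and (5.5) gives (e). $\square$

*Proof of Proposition 5.1.* Write $N(t)=N^\angle_{F(t)}(0,0)$.

**Step 1: choice of a sequence.** The cones $C_j$ widen with $j$, so $\vartheta$ must be chosen after $j$. Fix $j\ge j_0$ and apply Lemma 5.2 with $\vartheta=2^{-i}$, for all large $i$. Let
$$\xi_i=\frac{(w,\hat q)}{1+|(w,\hat q)|}$$
be formed from the resulting functions. By (a), for almost every $t$ we have $v(t)\to0$, and $y(t)\to0$ nontangentially, with $c=1/(2j)$ in (2.2). Hence all cluster points of the bounded sequence $\xi_i(t)$ lie in $N(t)$.

The distance from $\xi_i(t)$ to this set of cluster points is
$$D_i(t)=\liminf_{i'\to\infty}|\xi_i(t)-\xi_{i'}(t)|.$$
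These functions are measurable and uniformly bounded, and they tend to zero pointwise. So we can choose $i$ with $\|D_i\|_1\le2^{-j}$ and $2^{-i}(1+\|k_j\|_1)\le2^{-j}$. Give the index $j$ to $\vartheta$ and to the objects of Lemma 5.2 obtained for this $i$.

As $j\to\infty$, we then have $\|y_j\|_\infty\to0$ and $e_j\to0$. Also, almost everywhere,
$$z_j(t)\to0,\qquad\vartheta_jk_j(t)\to0,\qquad d_{N(t)}\!\left(\frac{(w_j(t),\hat q_j(t))}{1+|(w_j(t),\hat q_j(t))|}\right)\to0.\tag{5.11}$$

**Step 2: compactness.** We pass to subsequences, keeping the original indices. By Lemma 3.2(a) there are disjoint sets $I_j$ such that $w_j(1-\mathbf 1_{I_j})$ converges weakly in $L^1$ to some $w$. Put
$$\sigma_j=w_j\mathbf 1_{I_j}\,dt+\nu_j.$$
By (b) and (c) we may assume that $(\pi_j^0,\pi_j^1,\lambda_j)\to(\pi^0,\pi^1,\lambda_0)$, that $\sigma_j\to\sigma$ weakly$^*$, and that the variation measures $|\sigma_j|$ converge weakly$^*$. Then $\sigma_j([t_0,t))\to\sigma([t_0,t))$ except at countably many $t$. Moreover,
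$$p_j(t):=\pi^0_j+\int_{t_0}^tw_j(1-\mathbf 1_{I_j})\ \longrightarrow\ p(t):=\pi^0+\int_{t_0}^tw\qquad\text{uniformly}.$$
From (d) we obtain
$$\hat q_j(t)\to p(t)+\sigma([t_0,t))\quad\text{a.e.},\qquad-\pi^1=p(t_1)+\sigma([t_0,t_1]).\tag{5.12}$$

**Step 3: the measure.** Let $\zeta$ be a $C^1$ selection of $K$. By Lemma 3.1(a), $\zeta\in\mathcal C_i$ for some fixed $i$. For large $j$ we have $\mathcal C_i\subset\mathcal C_j$ and $\|y_j\|_\infty\le r_i$. So (c) and (3.2) give
$$\int\langle\zeta,d\sigma_j\rangle\le\|\zeta\|_\infty\int_{I_j}k_i\,dt\longrightarrow0.$$
Thus $\int\langle\zeta,d\sigma\rangle\le0$.

Write $\sigma=\mathbf n|\sigma|$, with $\mathbf n$ a Borel field of unit vectors. Fix a rational vector $d$, and let $\phi\ge0$ be a $C^1$ function supported in the relatively open set $\{t:d\in K(t)\}$. Taking $\zeta=\phi d+s\eta$ and letting $s\downarrow0$, we find that $\langle\mathbf n(t),d\rangle\le0$ for $|\sigma|$-almost every $t$ in that set. Since $d$ is arbitrary, $\mathbf n(t)\in K(t)^\circ$ for $|\sigma|$-almost every $t$.

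For such $t$ the set $\Gamma(t)$ is nonempty, and we may define
$$a(t)=\max\{a>0:a\,\mathbf n(t)\in\Gamma(t)\}.$$
This function is Borel, bounded, and bounded away from zero, by [A3] and the compactness of $\operatorname{Gr}\Gamma$. Set $a=1$ at the remaining times, and put $\gamma=a\mathbf n$ and $\mu=|\sigma|/a$. Then $\sigma=\gamma\mu$ and (v) holds. The set $\{t:\Gamma(t)\ne\emptyset\}$ is closed and consists of contact times, so (vi) holds. By (5.12), $\hat q_j\to q$ a.e. and $\pi^1=-q(t_1)$.

**Step 4: the remaining conditions.** Each $t$ lies in at most one $I_j$. By Lemma 3.2(b), $\dot p(t)$ is therefore, for almost every $t$, a convex combination of cluster points $w'$ of $w_j(t)$. Since $N(t)$ is a closed cone, (5.11) gives $(w',q(t))\in N(t)$ for each of them. This proves (5.1).

Passing to the limit in (e), with the help of (5.11), gives (5.2).

We also have $(p(t_0),-q(t_1),-\lambda_0)\in N^L_{\mathcal E}(0)$. The set $\mathcal E$ is the intersection of $E\times\mathbb R$ with the epigraph of the locally Lipschitz function $l$. The intersection rule for limiting normals gives $\lambda_0\ge0$ and (iv).

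Finally, suppose that $p$, $\mu$ and $\lambda_0$ all vanish. Then $\sigma=0$ and $(\pi_j^0,\pi_j^1,\lambda_j)\to0$. By (5.3) and (c),
$$\|\sigma_j\|_{TV}\le\int_{I_j}\kappa\,dt-\int\langle\eta,d\sigma_j\rangle\longrightarrow0.$$
Now (d) gives $\|\hat q_j\|_\infty\le\|p_j\|_\infty+\|\sigma_j\|_{TV}+4\vartheta_j\to0$. This contradicts (b), so (i) holds. $\square$

*Proof of Theorem 4.1.* Add states $x'\in\mathbb R^m$ and $x''\in\mathbb R$, with free endpoints. Consider $(Q)$ with cost
$$l(x(t_0),x(t_1))+x''(t_1)-x''(t_0)$$
and dynamics
$$F(t,x,x',x'')=\{(v,\ u-u^*(t),\ a):\ (u,v,a)\in G(t,x)\}.$$
An admissible arc of this problem yields the admissible process $(x,u^*+\dot x')$ of $(P)$, with no greater cost. So the arc
$$t\mapsto\Big(x^*(t),\ 0,\ \int_{t_0}^tL(s,x^*(s),u^*(s))\,ds\Big)$$
is a local $W^{1,1}$-minimum. The new hybrid subdifferential is $\Gamma(t)\times\{0\}$, and $F$ is inward Lipschitz by [A4]. Hence Proposition 5.1 applies.

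Neither $F$ nor $h$ depends on $(x',x'')$, so the corresponding components of $q$ are constant. By transversality they equal $0$ and $-\lambda_0$. The $x$-component of a nontangential sequence of augmented states is itself nontangential. Therefore (5.1) gives (ii), and (5.2) gives (iii). Conditions (i) and (iv)–(vi) carry over directly. $\square$
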